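\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\Ibec}[1]{I_{\mathrm{BEC}}^{(#1)}}
\newcommand{\Ibsc}{I_{\mathrm{BSC}}^{(t)}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Moment-Matching Proof of the Erez--Ordentlich--Shamai Bound for Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erez, Ordentlich and Shamai showed that a uniformly chosen word of a shifted binary linear code attains at least as large a fraction of capacity on the binary symmetric channel (BSC) with crossover probability $p<1/2$ as on the binary erasure channel (BEC) with capacity $(1-2p)^2$. We give a short, self-contained proof of this theorem, with no induction on the block length and no tensorization argument. Once the output of the BEC is rescaled, the two channels have the same first two conditional moments. The best predictor of a code bit from past BSC outputs, written as a multilinear polynomial, can therefore be applied to past BEC outputs with no change in its mean squared error. This compares the chain-rule expansions of the two mutual informations term by term.
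\end{abstract}

\section{Introduction}

Consider two channels that act on the same input $X$ and produce outputs $Y$ and $Z$. There are several senses in which the second may be better than the first~\cite{EK11}. It is called
\begin{itemize}
\item \emph{more capable}, if $I(X;Y)\leq I(X;Z)$ for every law of $X$;
\item \emph{less noisy}, if $I(U;Y)\leq I(U;Z)$ for every Markov chain $U-X-(Y,Z)$.
\end{itemize}
Both relations tensorize, meaning that they carry over to $n$ memoryless uses of the two channels.

The pair of interest here consists of a binary symmetric channel (BSC) and a binary erasure channel (BEC). Logarithms are binary, $h$ is the binary entropy function, and $h^{-1}$ takes values in $[0,1/2]$. For $0<t\leq 1$ put
\begin{align}
\eta_t=(1-2h^{-1}(1-t))^2 .
\label{eq:eta}
\end{align}
Compared with the BSC of capacity $t$, the BEC of capacity $t$ is more capable, and the BEC of capacity $\eta_t$ is less noisy~\cite{EK11}. The latter fact is a restatement of the strong data processing inequality (SDPI) for the BSC, due to Ahlswede and G\'acs~\cite{AG76}.

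These relations bound the mutual information across the BSC from above. A bound from below was found by Samorodnitsky~\cite{Sam16}. Write $\Ibsc$ and $\Ibec{s}$ for mutual information across the memoryless BSC of capacity $t$ and the memoryless BEC of capacity $s$. In the form given in~\cite{PW17,Ord16}, his inequality says that every binary input $X^n$ satisfies
\begin{align}
\Ibsc(X^n;Y^n)\geq n\,\psi_t\left(\frac{\Ibec{\eta_t}(X^n;Z^n)}{n\eta_t}\right),
\label{eq:sam}
\end{align}
where $\psi_t$ is a convex function arising from Mrs.\ Gerber's Lemma, with $\psi_t(0)=0$ and $\psi_t(1)=t$. Erez, Ordentlich and Shamai~\cite{EOS24} proved that when $X^n$ is uniform on a shifted linear code, $\psi_t(x)$ may be replaced by the larger function $tx$. (A different comparison for binary linear codes, with the BEC matched by Bhattacharyya parameter, was recently obtained in~\cite{HKMU26}.)

The proof in~\cite{EOS24}, the only published one we know of, is an induction on $n$ over all shifted linear codes. It derives one recursion for the BEC and, through the SDPI, another for the BSC. The induction hypothesis is then applied to a punctured code and to two shortened codes, and the resulting bounds are recombined.

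In this note we prove the same theorem directly. Let the input take values $\pm1$, and let the BEC of capacity $\eta_t$ output $0$ on an erasure and $X/\sqrt{\eta_t}$ otherwise. Given $X$, the outputs of the BSC and of this BEC then have the same mean and the same second moment. The mean squared error of a multilinear predictor depends on nothing else, so all past BSC outputs can be exchanged for BEC outputs at once, by an identity. Two elementary inequalities finish the proof: $m^{2k}\leq m^2$ for $|m|\leq 1$ and $k\geq1$, and the fact that a fair sign cannot be predicted with mean squared error below $1$.

Several ingredients come from earlier work. The plan of expanding by the chain rule and replacing the noisy past by an erased past is that of the proof of~\eqref{eq:sam} by Polyanskiy and Wu~\cite{PW17}, where the replacement is justified by the SDPI and tensorization. The passage from entropy to mean squared error is Lemma~1 of Ordentlich and Shayevitz~\cite{OS15}, whose short proof we repeat. That the BEC of capacity $\eta_t$ permits a mean squared error no larger than that of the BSC is also known. It follows from tensorization and the $\chi^2$ characterization of the less noisy order~\cite{MP18}, and a version for graphs was proved by interpolation in~\cite{AB18}. Finally, evaluating a multilinear polynomial at an erased input, or at independent variables with matching moments, is a standard device in the analysis of Boolean functions~\cite{MOO10,OD14}. Our contribution is to apply that device to the rescaled BEC, where it takes the place of the induction.

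\section{Main Result}

Throughout this section $Y^n$ is the output of the BSC and $Z^n$ is the output of the BEC, both with input $X^n$. With $\eta_t$ as in~\eqref{eq:eta}, let $\alpha_t=t/\eta_t$.

\begin{theorem}[{\cite[Theorem 1]{EOS24}}]
Fix $0<t\leq 1$. If $X^n$ is uniformly distributed on a coset $C+u$ of a binary linear code $C$ of length $n$, then
\begin{align}
\Ibsc(X^n;Y^n)\geq \alpha_t\cdot\Ibec{\eta_t}(X^n;Z^n).
\label{eq:main}
\end{align}
\label{thm:main}
\end{theorem}

\begin{remark}
The code is arbitrary, and in particular may have constant coordinates. The value $t=0$ is left out only because $\alpha_0$ is undefined; both mutual informations vanish there.
\end{remark}

Together with Lemma~\ref{lem:mono} in the appendix, the theorem gives the form of the bound announced in the introduction of~\cite{EOS24}.

\begin{corollary}
For $t$ and $X^n$ as in Theorem~\ref{thm:main}, and $\eta_t\leq s\leq 1$,
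\begin{align*}
\Ibsc(X^n;Y^n)\geq \frac{t}{s}\cdot\Ibec{s}(X^n;Z^n).
\end{align*}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Represent each bit $b$ by the sign $(-1)^b$, and put $\rho=\sqrt{\eta_t}$. The BSC flips a sign with probability $(1-\rho)/2$. Label the outputs of the BEC so that
\begin{align*}
Z_j=\begin{cases} X_j/\rho & \text{with probability } \rho^2,\\ 0 & \text{with probability } 1-\rho^2.\end{cases}
\end{align*}
Then, for every $j$,
\begin{equation}
\begin{aligned}
\E[Y_j|X^n]&=\E[Z_j|X^n]=\rho X_j,\\
\E[Y_j^2|X^n]&=\E[Z_j^2|X^n]=1.
\end{aligned}
\label{eq:moments}
\end{equation}

Fix $i$ and let $M=\E[X_i|Y^{i-1}]$. Being a function of $i-1$ signs, $M$ equals $g(Y^{i-1})$ for some real polynomial $g$ of degree at most one in each variable.\footnote{Any $f:\{\pm1\}^{k}\to\mathbb{R}$ agrees on $\{\pm1\}^k$ with the polynomial $g(w)=\sum_{y}f(y)\prod_{j}\frac{1+y_jw_j}{2}$. For $i=1$, $g$ is the constant $\E[X_1]$.} We claim that
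\begin{align*}
I(X^n;Y_i|Y^{i-1})
&\overset{\text{(a)}}{\geq} t\,\E\big[(X_i-g(Y^{i-1}))^2\big]\\
&\overset{\text{(b)}}{=} t\,\E\big[(X_i-g(Z^{i-1}))^2\big]\\
&\overset{\text{(c)}}{\geq} t\,H(X_i|Z^{i-1})\\
&\overset{\text{(d)}}{=} \alpha_t\, I(X^n;Z_i|Z^{i-1}).
\end{align*}
By the chain rule, summing over $i$ gives~\eqref{eq:main}. It remains to check the four steps.

(a) The Taylor series of the binary entropy function is
\begin{align}
\phi(x):=1-h\Big(\frac{1-x}{2}\Big)=\sum_{k\geq1}\frac{\log e}{2k(2k-1)}\,x^{2k}
\label{eq:series}
\end{align}
for $|x|\leq 1$. Its coefficients are positive, so for $|m|\leq 1$ we have $\phi(\rho m)\leq m^2\phi(\rho)=tm^2$. Since $\E[Y_i|Y^{i-1}]=\rho M$,
\begin{align*}
I(X^n;Y_i|Y^{i-1})&=H(Y_i|Y^{i-1})-(1-t)\\
&=t-\E[\phi(\rho M)]\\
&\geq t\,(1-\E[M^2])=t\,\E[(X_i-M)^2].
\end{align*}

(b) Condition on $X^n=x^n$. The polynomial $(x_i-g(w))^2$ has degree at most two in each $w_j$. When the $w_j$ are independent, the expectation of each of its monomials is thus determined by their first two moments. By~\eqref{eq:moments}, these are the same for $w=Y^{i-1}$ and for $w=Z^{i-1}$.

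(c) Condition on $Z^{i-1}=z$. Then $X^n$ is uniform on the words of $C+u$ that match the unerased positions. These words form an affine space over $\mathbb{F}_2$, so $X_i$ is either constant or a fair sign. In the first case its entropy is $0$. In the second case its entropy is $1$, and the mean squared error is $1+g(z)^2\geq 1$.

(d) The output $Z_i$ reveals $X_i$ with probability $\eta_t$, independently of $(X^n,Z^{i-1})$, and otherwise reveals nothing. Hence $I(X^n;Z_i|Z^{i-1})=\eta_tH(X_i|Z^{i-1})$.
\end{proof}

\begin{remark}
The proof shows where $\eta_t$ comes from. If a BEC of capacity $s$ is rescaled to have conditional mean $\rho X_j$, its second moment is $\rho^2/s$. This equals $1$ exactly when $s=\eta_t$.
\end{remark}

\begin{remark}
Linearity enters only in (c). Since the conditional mean minimizes mean squared error, (a) and (b) show that every input on $\{\pm1\}^n$ satisfies
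\begin{align*}
\Ibsc(X^n;Y^n)\geq t\sum_{i=1}^n\E\big[\mathrm{Var}(X_i|Z^{i-1})\big],
\end{align*}
where the BEC has capacity $\eta_t$. Relaxing $Z^{i-1}$ to $X^{i-1}$ and optimizing the order of the coordinates gives the bound of~\cite[Theorem 1]{OS15}.
\end{remark}

\begin{remark}
With $\rho$ and $m$ interchanged, the scalar inequality in (a) is the SDPI of the BSC at the uniform input. The single-letter estimates behind our proof and that of~\cite{EOS24} are therefore closely related, and the saving lies in the passage to $n$ letters. That passage could also be made as in~\cite{PW17}, since the less noisy order gives $H(Y_i|Y^{i-1})\geq H(Y_i|Z^{i-1})$. Doing so requires the SDPI for all input laws, and moves the induction into the tensorization theorem. Step (b) needs neither.
\end{remark}

\section{Application to Symmetric Channels}

Steps (a)--(c) do not require the crossover probability to be the same in all coordinates. They therefore extend to mixtures of BSCs.

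\begin{definition}
A channel with input $X\in\{\pm1\}$ is \emph{binary-input memoryless symmetric} (BMS) if its output is equivalent to a pair $(R,XN)$, where $(R,N)\in[0,1]\times\{\pm1\}$ is drawn afresh at each use, independently of the input, and $\E[N|R]=R$.
\end{definition}

The capacity of such a channel is $\E[\phi(R)]$.

\begin{theorem}
Let $X^n$ be uniform on a coset of a binary linear code, and let $I_{\mathrm{BMS}}$ be its mutual information across a BMS channel of capacity $t>0$. With $\eta=\E[R^2]$,
\begin{align*}
I_{\mathrm{BMS}}\geq\frac{t}{\eta}\cdot\Ibec{\eta}(X^n;Z^n)\geq\alpha_t\cdot\Ibec{\eta_t}(X^n;Z^n).
\end{align*}
\label{thm:bms}
\end{theorem}

The inequality between the outer terms is the lower bound of~\cite[Corollary 1]{EOS24}. It is deduced there from the extremality of the BSC in the more capable order, which is not needed here.

\begin{proof}
Write $Y_j=X_jN_j$ and condition on $R^n=r^n$. Use $r_j$ in place of $\rho$ in coordinate $j$. Past outputs with $r_j=0$ are independent of everything else and may be discarded. Steps (a)--(c) give
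\begin{align*}
&I(X^n;Y_i|Y^{i-1},R^n=r^n)\\
&\quad\geq\phi(r_i)\sum_{S}H(X_i|X_S)\prod_{j\in S}r_j^2\prod_{j<i,\,j\notin S}(1-r_j^2),
\end{align*}
where $S\subseteq\{1,\ldots,i-1\}$ is the set of unerased positions and $X_S=(X_j)_{j\in S}$. The $R_j$ are independent, so averaging replaces $\phi(r_i)$ by $t$ and each $r_j^2$ by $\eta$. The right-hand side becomes $tH(X_i|Z^{i-1})$ for the BEC of capacity $\eta$. As $I_{\mathrm{BMS}}=I(X^n;Y^n|R^n)$, step (d) and the chain rule give the first inequality.

By~\eqref{eq:series} and Jensen's inequality, $\phi(\sqrt{\eta})\leq\E[\phi(R)]=t=\phi(\sqrt{\eta_t})$. Thus $\eta\leq\eta_t$, and Lemma~\ref{lem:mono} gives the second inequality.
\end{proof}

\appendix

The following lemma is not used in the proof of Theorem~\ref{thm:main}. It appears as Lemma~1 in~\cite{EOS24}, with a proof based on Shearer's inequality. The chain rule is enough.

\begin{lemma}
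For every binary input $X^n$, the ratio $\Ibec{s}(X^n;Z^n)/s$ is non-increasing in $s\in(0,1]$.
\label{lem:mono}
\end{lemma}

\begin{proof}
By the chain rule and the argument of step (d), the ratio equals $\sum_{i}H(X_i|Z^{i-1})$. Lowering $s$ amounts to erasing further symbols of $Z^{i-1}$ independently, which cannot decrease any of these conditional entropies.
\end{proof}

\begin{thebibliography}{12}

\bibitem{EK11}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{AG76}
R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, pp. 925--939, 1976.

\bibitem{Sam16}
A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp. 5446--5464, 2016.

\bibitem{PW17}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.

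\bibitem{Ord16}
O.~Ordentlich, ``Novel lower bounds on the entropy rate of binary hidden Markov processes,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 690--694.

\bibitem{EOS24}
U.~Erez, O.~Ordentlich, and S.~Shamai (Shitz), ``Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2401.14710.

\bibitem{HKMU26}
H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke, ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.

\bibitem{OS15}
O.~Ordentlich and O.~Shayevitz, ``Minimum MS. E. Gerber's lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp. 5883--5891, 2015.

\bibitem{MP18}
A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, pp. 5704--5725, 2018.

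\bibitem{AB18}
E.~Abbe and E.~Boix, ``An information-percolation bound for spin synchronization on general graphs,'' arXiv:1806.03227, 2018.

\bibitem{MOO10}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' \emph{Ann. of Math.}, vol.~171, no.~1, pp. 295--341, 2010.

\bibitem{OD14}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
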